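# On Untied State-Space Duality: Wide Mamba Layers Cost $N^\varepsilon$ per Token and Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured state-space duality (SSD) evaluates a state-space model (SSM) by matrix multiplication. It relies on many channels sharing their dynamics. The original Mamba layer gives each of its $d$ channels its own $N$ decay rates, and its scan takes $\Theta(TNd)$ operations on $T$ tokens. We show that this sharing is asymptotically unnecessary. For every $\varepsilon>0$, once $T$ and $d$ exceed a fixed power of $N$:

(i) the output and all gradients of a Mamba layer can be computed to $P$ bits in time $TdN^\varepsilon\,\mathrm{poly}(P)$, although the output alone has $Td$ entries;

(ii) SSMs with a dense time-varying state matrix shared by all channels, and a dense time-invariant one private to each channel, can be evaluated exactly in $O(TdN^\varepsilon)$ operations.

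Both results follow from a new dual form. Any $N$ block-diagonal matrices of size $T$, with a sufficiently large polynomial number of equal-sized blocks, lie in the span of $O(TN^\varepsilon)$ rank-one matrices. We also prove that cancellation is necessary: subtraction-free algorithms need $\Omega(Td\sqrt N)$ operations, even if a matrix product costs only the size of its output. All results are unconditional. The required power of $N$ is large, so they concern complexity rather than practical kernels.

## 1 Introduction

State-space duality gives one sequence transformation two forms, a recurrence and a masked attention matrix (Dao and Gu, 2024). Its computational value comes from reuse. When $d$ channels have the same attention scores, we compute the scores once and apply them to all channels by matrix multiplication.

Mamba (Gu and Dao, 2023) does not allow this reuse. Its channel $v$ has the kernel
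$$
M^v_{t,s}=\sum_{n=1}^N C_{t,n}B_{s,n}\exp\big(-\lambda_{n,v}(\Delta_{s+1,v}+\dots+\Delta_{t,v})\big).
$$
The rate $\lambda_{n,v}$ depends on both the state coordinate and the channel, so each channel has its own scores. We call such a layer *untied*. Mamba-2 obtains its dual form by making the rate independent of $n$. Dao and Gu (2024) suggest that their algorithms might extend to general diagonal SSMs.

Hu et al. (2025) take up this suggestion. They write a diagonal SSM as a sum of $N$ masked attention heads and evaluate it in $O(TNd)$ operations, the same count as scalar SSD. They leave its acceleration, and fast algorithms for more general SSMs, open. However, equal counts do not show that the two models are equally hard. The operations of scalar SSD form matrix products, which can be accelerated. Those of an untied scan do not.

We therefore ask how much untied dynamics really cost. For long and wide layers, we show that almost the whole factor $N$ can be removed.

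**Contributions.**

- **A Dual Form for Untied Channels (Sections 4.1 and 4.2).** Suppose each channel applies its own linear combination of $N$ block-diagonal matrices, with coefficients $\Phi\in\mathbb R^{N\times d}$. We write all outputs as $Y=U\big((S\Phi)\odot(VX)\big)$. The matrices $U,S,V$ are shared, and the inner dimension is $O(TN^\varepsilon)$ instead of $TN$. The blocks are arbitrary.
- **Mamba at Almost the Cost of Its Output (Section 4.3).** Our main result, Theorem 4.2, computes the forward and backward pass in time $TdN^\varepsilon\mathrm{poly}(P)$. It assumes nothing about the rank of $\lambda$ or the speed of decay.
- **Exact Evaluation of General SSMs (Section 4.4).** We obtain the same exponent exactly for a class of SSMs with dense, possibly complex, state matrices.
- **A Square-Root Barrier (Section 5).** No subtraction-free chunkwise algorithm goes below order $\sqrt N$ per token and channel, however fast its matrix products are.

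**Organization.** Section 2 discusses earlier work, and Section 3 defines the models. Section 4 contains the main theory, and Section 5 its limitations. Appendix A contains the deferred proofs.

**Notations.** We write $[I]=\{1,\dots,I\}$. The letters $s,t$ index tokens, $n$ indexes state coordinates (*modes*), $v$ indexes channels, and $j$ indexes blocks. Superscripts on matrices are indices, and $(W)^l$ is a power. We use $\odot$, $\otimes$ and $\oplus$ for the Hadamard product, the Kronecker product and the block-diagonal sum. We set $\langle A,B\rangle=\sum_{a,b}A_{a,b}B_{a,b}$. Constant factors in costs may depend on the accuracy exponents $\varepsilon$ and $\eta$.

## 2 Related Work

**Dual Forms of SSMs.** Chunkwise algorithms based on matrix products are known for scalar gates (Dao and Gu, 2024), shared diagonal gates (Yang et al., 2024a), the delta rule (Yang et al., 2024b) and shared rotations (Lahoti et al., 2026). Hu et al. (2025) characterize the SSMs with a 1-semiseparable masked attention dual. Rochau (2026) classifies diagonal-equivalent SSMs and implements per-coordinate decay by a scan. These works use at least order $TNd$ operations. For tied channels, fast rectangular matrix multiplication (Lotti and Romani, 1983) can be inserted directly into a chunkwise algorithm. The difficulty addressed here is the untied case.

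**Algebraic Algorithms.** Our basic step multiplies sums of variables and then corrects the unwanted terms. This is the idea of trilinear aggregation (Pan, 1980). Recent work refutes the hyperclique hypothesis (Fischer, 2026; Chan et al., 2026) and develops rectangular $k$-wise matrix multiplication (arXiv:2612.27091). A lopsided 3-wise product, equation (5.2) below, is a special case of our problem. We claim no priority for that case, and we do not use these results. Interpolating exponentials on dyadic intervals is a standard tool for fast Laplace transforms (Rokhlin, 1988).

**Coded Caching.** We decide which terms to aggregate using a structure from coded caching (Maddah-Ali and Niesen, 2014). Our *schedules* are essentially the placement delivery arrays of Yan et al. (2017). They correspond to decompositions of dense graphs into induced matchings (Alon et al., 2012; Shanmugam et al., 2017). Our construction uses set systems with small intersections, as in Nisan and Wigderson (1994).

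Our main observation connects these ideas. The correction left by one aggregation is a lower-rank instance of the original problem, so it can be aggregated again.

## 3 Background

### 3.1 Untied State-Space Models

**Definition 3.1 (Mamba Layer).** The inputs are $B,C\in\mathbb R^{T\times N}$, $X\in\mathbb R^{T\times d}$, step sizes $\Delta\in\mathbb R_{\ge0}^{T\times d}$ and rates $\lambda\in\mathbb R_{\ge0}^{N\times d}$. Starting from zero states, the layer computes
$$
h_{t,n,v}=e^{-\Delta_{t,v}\lambda_{n,v}}h_{t-1,n,v}+B_{t,n}X_{t,v},\qquad Y_{t,v}=\sum_nC_{t,n}h_{t,n,v}.
$$
Given also $Z\in\mathbb R^{T\times d}$, the *backward pass* returns the gradients of $\mathcal L=\langle Z,Y\rangle$ with respect to $B,C,X,\Delta,\lambda$.

Mamba also multiplies $X_{t,v}$ by $\Delta_{t,v}$. We absorb this factor into $X$.

**Definition 3.2 (Product SSM).** The inputs are $N\times N$ matrices $A^t,B^t,C^t$ for each token, $N\times N$ matrices $W^v,\Psi^v$ for each channel, and $T\times d$ arrays $\beta,X$. Starting from zero states, the layer computes
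$$
H^{t,v}=\beta_{t,v}A^tH^{t-1,v}W^v+X_{t,v}B^t,\qquad Y_{t,v}=\langle C^t,H^{t,v}\Psi^v\rangle .
$$

Two special cases show its range.

- Take $W^v=\Psi^v=I$, and let $B^t,C^t$ be supported on the first column. This is the general time-varying SSM of Hu et al. (2025), with an additional scalar gate for each channel.
- Take $A^t=I$, and let $B^t,C^t$ be supported on the first row. Each channel then has its own arbitrary time-invariant state matrix, with token-dependent input and output weights.

### 3.2 Cost Model

A *circuit* uses additions, subtractions, multiplications and integer constants. Its size is its number of operations. All our circuits compute polynomial identities over $\mathbb Z$, so they are valid over every commutative ring. Running time means bit operations on a random-access machine.

We use the following theorem.

**Proposition 3.1 (Baur and Strassen, 1983).** A circuit of size $L$ for a polynomial can be converted, by reverse-mode differentiation, into a circuit of size $O(L)$ for all its first partial derivatives.

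## 4 Main Theory

We proceed in four steps: (i) we construct the dual form for block-diagonal matrices; (ii) we turn it into an algorithm; (iii) we apply it to Mamba; and (iv) we apply it to product SSMs.

### 4.1 A Shared Dual for Block-Diagonal Families

**Definition 4.1 (Shared Factorization).** A *shared factorization of width $R$* of square matrices $M^1,\dots,M^N$ consists of matrices $U,V$ and $S\in\{0,1\}^{R\times N}$ such that
$$
\sum_n\phi_nM^n=U\,\mathrm{diag}(S\phi)\,V\qquad\text{for all }\phi\in\mathbb R^N.
$$

Suppose channel $v$ applies $\sum_n\Phi_{n,v}M^n$ to column $v$ of $X$. Then all outputs are given by
$$
Y=U\big((S\Phi)\odot(VX)\big).\tag{4.1}
$$
Each of the three matrix products has a left factor common to all channels. The untied dynamics occupy a single Hadamard product with $R$ rows.

**Theorem 4.1 (Shared Dual).** Let $\varepsilon\in(0,1]$ and $N\ge2$. There is an integer $J_0$, with $N\le J_0\le N^{O(\varepsilon^{-5})}$, for which the following holds. For every $m\ge1$ and all $m\times m$ matrices $M^{j,n}$, the matrices
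$$
M^n=\bigoplus_{j\in[J_0]}M^{j,n},\qquad n\in[N],
$$
have a shared factorization of width $R=O(J_0mN^\varepsilon)$. Neither $R$ nor $S$ depends on the entries of the blocks. A circuit of size $\mathrm{poly}(J_0mN)$ computes $U$ and $V$ from these entries.

The proof lets one rank-one term serve different modes in different blocks. The next definition controls the resulting interference.

**Definition 4.2 (Schedule).** A *$(\rho,\mu)$-schedule* on a finite set $\mathcal J$ consists of sets $K_n\subseteq\mathcal J$ for $n\in[N]$, and a label for each pair $(j,n)$ with $j\notin K_n$. We require:

1. $|K_n|\le\mu|\mathcal J|$ for every $n$.
2. At most $\rho|\mathcal J|$ labels occur.
3. If distinct pairs $(j,n)$ and $(j',n')$ have the same label, then $j'\in K_n$.

For example, let $\mathcal J$ be the family of $g$-element subsets of $[N]$. Put $K_n=\{j:n\in j\}$, and give $(j,n)$ the label $j\cup\{n\}$. This is the scheme of Maddah-Ali and Niesen (2014). It has $\mu=g/N$ and $\rho=(N-g)/(g+1)$, so $\rho\mu<1$.

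For a label $\gamma$, write $n\sim\gamma$ if some pair $(j,n)$ has that label. By condition 3, this $j$ is unique.

**Lemma 4.1 (Aggregation).** Fix a $(\rho,\mu)$-schedule on $\mathcal J$. Suppose $M^{j,n}=F^{j,n}G^{j,n}$, with factors of sizes $m\times r$ and $r\times m$. Then
$$
\bigoplus_{j\in\mathcal J}M^{j,n}=\sum_{\gamma:\,n\sim\gamma}F^\gamma G^\gamma+E^n\qquad\text{for all }n.\tag{4.2}
$$
Here $F^\gamma G^\gamma$ has inner dimension $r$ and does not depend on $n$. Each $E^n$ has an explicit factorization of inner dimension at most $2\mu|\mathcal J|m$.

*Proof.* Let $e_j$ be the standard basis vectors indexed by $\mathcal J$. Summing over the pairs with label $\gamma$, set
$$
F^\gamma=\sum_{(j,n)}e_j\otimes F^{j,n},\qquad G^\gamma=\sum_{(j,n)}e_j^\top\otimes G^{j,n}.
$$
Define $E^n$ by (4.2).

Fix $n$ and $j\notin K_n$, and let $\gamma$ be the label of $(j,n)$. By condition 3, every other term of $F^\gamma$ lies in a block row indexed by $K_n$. Likewise, every other term of $G^\gamma$ lies in a block column indexed by $K_n$. Outside these rows and columns, $F^\gamma G^\gamma$ therefore equals $e_je_j^\top\otimes M^{j,n}$. Summing over $j\notin K_n$ shows that $E^n$ vanishes outside these rows and columns.

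Let $\iota$ be the inclusion of the $|K_n|m$ corresponding coordinates, and put $\Pi=\iota\iota^\top$. We have shown that $(I-\Pi)E^n(I-\Pi)=0$. Hence
$$
E^n=\begin{bmatrix}\iota&(I-\Pi)E^n\iota\end{bmatrix}\begin{bmatrix}\iota^\top E^n\\ \iota^\top\end{bmatrix},
$$
which has inner dimension $2|K_n|m$. $\square$

The remainders $E^n$ are again one factored matrix per mode. Their inner dimension is only a $2\mu$ fraction of their size. We can therefore treat them as the blocks of another aggregation. The next lemma supplies suitable schedules on a set of polynomial size.

**Lemma 4.2 (Schedules of Polynomial Size).** Let $p\ge4$ be an integer, $h=\lceil\log_2N\rceil$ and $\ell=2p^2h$. A set $\mathcal J$ of size $2^{24p^4h}$ carries $(\rho_i,\mu_i)$-schedules for $i\in[p+1]$ such that, with $\mu_0=1/2$,
$$
\rho_i\mu_{i-1}\le(\ell+1)^2(2N)^{12/p}\quad\text{for all }i,\qquad\mu_{p+1}\le1/N.
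$$
They can be found in time $\mathrm{poly}(|\mathcal J|)$.

*Proof.* See Appendix A.1. $\square$

*Proof of Theorem 4.1.* Take $p=\lceil24/\varepsilon\rceil$ and the schedules of Lemma 4.2. Put $J_0=|\mathcal J|^{p+1}$ and $m_i=m|\mathcal J|^i$. Then $N\le J_0\le N^{60p^5}$.

**Step 1: State the invariant.** We remove shared terms in $p+1$ rounds. After round $i$, the remainder of each $M^n$ is block diagonal with blocks of size $m_i$. Each block is factored with inner dimension
$$
r_i=\lfloor2\mu_im_i\rfloor,
$$
after padding with zeros. This holds for $i=0$, since $M^{j,n}=M^{j,n}I$.

**Step 2: Perform round $i$.** Divide the current blocks into groups of $|\mathcal J|$. Apply Lemma 4.1 to each group with schedule $i$. The new remainders satisfy the invariant.

Each product $F^\gamma G^\gamma$, extended by zeros, contributes $r_{i-1}$ columns to $U$ and $r_{i-1}$ rows to $V$. The corresponding rows of $S$ equal the indicator of $\{n:n\sim\gamma\}$. There are $J_0m/m_i$ groups. Thus the round adds width at most
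$$
\frac{J_0m}{m_i}\cdot\rho_i|\mathcal J|\cdot r_{i-1}\le2\rho_i\mu_{i-1}J_0m.
$$

**Step 3: Add the last remainders.** For each $n$, append the factors of its final remainder to $U$ and $V$, with rows $e_n^\top$ in $S$. This adds width at most $2N\mu_{p+1}J_0m\le2J_0m$. In total,
$$
R\le2J_0m\Big(1+(p+1)(\ell+1)^2(2N)^{12/p}\Big)=O(J_0mN^\varepsilon).
$$
All factors arise from sums, differences and products of matrices of polynomial size. Their shapes and $S$ depend only on $m$ and the schedules. $\square$

**Remark 4.1 (Logarithmic Width).** With more blocks, the same proof gives $R\le4J_0m\log_2N$. When the relative inner dimension is $\delta$, use the subset schedule with $g=\lfloor\delta N/4\rfloor$. The round adds width at most $4J_0m$ and at least halves $\delta$. Once $\delta N<4$, the remainder is zero. This takes at most $\log_2N$ rounds, so $J_0\le N^N$.

### 4.2 Computing with the Shared Dual

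For a wide layer, each matrix product in (4.1) costs little more than the size of its input and output.

**Lemma 4.3 (Wide Matrix Products).** For every $\eta\in(0,1]$ there is $\kappa=O(\eta^{-5})$ such that the product of an $a\times a$ matrix and an $a\times d$ matrix has a circuit of size $O\big((d+a^\kappa)a^{1+\eta}\big)$.

*Proof.* The qualitative statement is due to Lotti and Romani (1983). Appendix A.2 derives this integer version from Theorem 4.1. $\square$

**Proposition 4.1 (Untied Block Products).** For every $\varepsilon\in(0,1]$ there is $k=\mathrm{poly}(1/\varepsilon)$ such that the following holds. Let $N\ge2$, $m\le N$ and $J,d\ge N^k$. The inputs are $m\times m$ matrices $M^{j,n}$, weights $\Phi_{n,v}$, and vectors $x_{j,v}$ of length $m$. A circuit of size $O(JmdN^\varepsilon)$ computes
$$
y_{j,v}=\sum_{n=1}^N\Phi_{n,v}M^{j,n}x_{j,v}\qquad\text{for all }j\in[J],\ v\in[d].
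$$

*Proof.* Apply Theorem 4.1 with $\varepsilon/2$. Choose $k$ so that $J\ge J_0$, and pad the blocks into at most $2J/J_0$ batches of size $J_0$. For each batch:

1. Compute $U$ and $V$.
2. Stack the vectors $x_{j,v}$ into a $J_0m\times d$ matrix $X$.
3. Evaluate (4.1) using Lemma 4.3.

The first step costs $\mathrm{poly}(J_0mN)$, which is $O(d)$ for large enough $k$.

All left factors in (4.1) fit into $a\times a$ matrices, where $a=O(J_0mN^{\varepsilon/2})$. In particular, $a=O(N^c)$ for some $1\le c=O(\varepsilon^{-5})$. Use Lemma 4.3 with $\eta=\varepsilon/(2c)$, and take $k\ge c\kappa$. The third step then costs $O(da^{1+\eta})=O(J_0mdN^\varepsilon)$. Summing over the batches proves the claim. $\square$

These circuits are explicit. The schedules take $O(d)$ time to find for large enough $k$. The remaining wiring can be generated with polylogarithmic overhead per operation.

### 4.3 Computational Complexity of Mamba

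A *$P$-bit number* is an integer multiple of $2^{-P}$ with absolute value at most $2^P$.

**Theorem 4.2 (Main Theorem).** For every $\varepsilon\in(0,1]$ there are $k=\mathrm{poly}(1/\varepsilon)$ and a deterministic algorithm with the following guarantee. Let $N\ge2$, $T,d\ge N^k$ and $P\ge\log_2(TNd)$. Given a Mamba layer and $Z$ with $P$-bit entries, the algorithm computes the output and the backward pass, with additive error at most $2^{-P}$ in every entry, in time
$$
T\,d\,N^\varepsilon\,\mathrm{poly}(P).
$$
The degree of the polynomial in $P$ is an absolute constant.

Since the output has $Td$ entries, this is optimal up to the factor $N^\varepsilon\mathrm{poly}(P)$. The proof first separates the rates from the step sizes.

**Lemma 4.4 (Common Rates).** For integers $P,D\ge1$ there are $O(PD)$ rates $\nu_i\ge0$ with the following property. Every $P$-bit number $\lambda\ge0$ has rational weights $\varphi_i(\lambda)$ such that
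$$
\Big|e^{-\lambda\tau}-\sum_i\varphi_i(\lambda)e^{-\nu_i\tau}\Big|\le2^{1-D}\qquad\text{for all }\tau\ge0.
$$
At most $D$ weights are nonzero, their absolute values sum to at most $4^D$, and they are computable in time $\mathrm{poly}(P,D)$.

*Proof.* See Appendix A.3. $\square$

*Proof of Theorem 4.2.* Pad $T$ to a power of two with zero tokens. Put $\tau_{t,v}=\sum_{r\le t}\Delta_{r,v}$.

**Step 1: Reduce both passes to one multilinear form.** For $\Omega\in\mathbb R^{N\times d}$, define
$$
\mathcal T(\Omega,B,C,X,Z)=\sum_{s\le t}\sum_{n,v}Z_{t,v}C_{t,n}\Omega_{n,v}B_{s,n}X_{s,v}\,e^{-\lambda_{n,v}(\tau_{t,v}-\tau_{s,v})}.
$$
When $\Omega$ is all ones, $\mathcal T=\mathcal L$. Its gradients in $Z,B,C,X$ then give $Y$ and three of the required gradients. Differentiating the exponential gives
$$
\begin{aligned}
\nabla_\lambda\mathcal L&=\nabla_\Omega\mathcal T(\Omega,B,C,\tau\odot X,Z)-\nabla_\Omega\mathcal T(\Omega,B,C,X,\tau\odot Z),\\
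\nabla_\tau\mathcal L&=\big(X\odot\nabla_X\mathcal T-Z\odot\nabla_Z\mathcal T\big)\big|_{\Omega=\lambda}.
\end{aligned}
$$
The gradient in $\Delta$ consists of suffix sums of $\nabla_\tau\mathcal L$. It therefore suffices to approximate the gradient of $\mathcal T$ in its five arguments, at four points with $O(P)$-bit entries.

**Step 2: Split the token pairs into blocks.** For each level $m=1,2,4,\dots,T/2$, cut the tokens into intervals of length $2m$. Every pair $s<t$ has exactly one such interval with $s$ in its left half and $t$ in its right half. If $o$ is the last token of the left half, then
$$
e^{-\nu_i(\tau_{t,v}-\tau_{s,v})}=\underbrace{e^{-\nu_i(\tau_{t,v}-\tau_{o,v})}}_{\alpha_{t,v}}\ \underbrace{e^{-\nu_i(\tau_{o,v}-\tau_{s,v})}}_{\alpha'_{s,v}}.
$$
Both factors lie in $[0,1]$. For fixed $m$ and $i$, there are $Td$ factors in total.

Apply Lemma 4.4, and round $\alpha,\alpha',\varphi_i$ to multiples of $2^{-4D}$, each with error at most $2^{-4D}$. Keep zeros equal to zero, and keep $\alpha,\alpha'$ in $[0,1]$. Each exponential in $\mathcal T$ changes by at most
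$$
2^{1-D}+(2\cdot4^D+D)2^{-4D}\le2^{2-D}.
$$
Call the resulting form $\widetilde{\mathcal T}$. We leave its terms with $s=t$ unchanged.

Every quantity in Step 1 is a sum of $2^{O(P)}$ terms. Each term is an exponential times a number of magnitude $2^{O(P)}$. Hence some $D=O(P)$ makes all final errors at most $2^{-P}$.

**Step 3: Evaluate each level.** Fix $m$ and $i$. Using the rounded factors, put
$$
\Phi_{n,v}=\Omega_{n,v}\varphi_i(\lambda_{n,v}),\qquad \widetilde X_{s,v}=\alpha'_{s,v}X_{s,v},\qquad \widetilde Z_{t,v}=\alpha_{t,v}Z_{t,v}.
$$
Let $I_j^-$ and $I_j^+$ be the halves of interval $j$. The contribution to $\widetilde{\mathcal T}$ is
$$
\sum_{j,n,v}\Phi_{n,v}\Big(\sum_{t\in I_j^+}C_{t,n}\widetilde Z_{t,v}\Big)\Big(\sum_{s\in I_j^-}B_{s,n}\widetilde X_{s,v}\Big).\tag{4.3}
$$

Suppose $m\le N$. Form the blocks $M^{j,n}_{t,s}=C_{t,n}B_{s,n}$ in $O(TN^2)=O(Td)$ operations. There are at least $T/(2N)$ intervals, so Proposition 4.1 applies once $k$ is large enough. Apply it to $\widetilde X$ and take the inner product with $\widetilde Z$. This costs $O(TdN^\varepsilon)$.

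Suppose $m>N$. For each interval, each bracket of (4.3) is an $N\times m$ by $m\times d$ product. Split it into $\lceil m/N\rceil$ products and use Lemma 4.3, at cost $O(mdN^\varepsilon)$. The outer sum costs $O(Nd)$ per interval. The total is again $O(TdN^\varepsilon)$.

The terms with $s=t$ form one more instance of Proposition 4.1, with blocks of size one. There are $O(P)$ levels and $O(P^2)$ rates. Thus $\widetilde{\mathcal T}$ has a circuit of size $O(TdN^\varepsilon P^3)$, with the rounded factors as additional inputs. By Proposition 3.1, so does its gradient.

**Step 4: Bound the precision.** Give each term with $s=t$ three additional input factors equal to one. The circuit then computes a homogeneous polynomial of degree eight. Scale all inputs to integers by a common factor $2^{O(P)}$. All required partial derivatives are now integers with $O(P)$ bits.

The circuit is valid over every commutative ring. We can therefore run it modulo $2^w$, for a sufficiently large $w=O(P)$, and recover these integers exactly. No rounding occurs inside the circuit. Each ring operation and each rounded factor costs $\mathrm{poly}(P)$ time. $\square$

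### 4.4 Exact Evaluation of Product SSMs

Proposition 4.1 allows arbitrary blocks, and replacing $N$ by a fixed power of $N$ only rescales $\varepsilon$. Thus the method also handles dense state matrices.

**Theorem 4.3 (Product SSMs).** For every $\varepsilon\in(0,1]$ there is $k=\mathrm{poly}(1/\varepsilon)$ such that the following holds. If $N\ge2$ and $T,d\ge N^k$, a circuit of size $O(TdN^\varepsilon)$ computes the output $Y$ of a product SSM and all gradients of $\langle Z,Y\rangle$ exactly.

*Proof.* See Appendix A.4. $\square$

**Remark 4.2.** No stability, invertibility or diagonalizability is assumed. In particular, the theorem covers undamped complex poles chosen separately for every mode and channel.

## 5 Limitations of Untied State-Space Duality

We discuss two limitations: (i) the speedup requires cancellation; and (ii) it holds in an asymptotic regime.

**Impossibility of a Subtraction-Free Speedup.** A *subtraction-free program* is a sequence of instructions. Each instruction stores one polynomial of degree at most two, with nonnegative coefficients, in the inputs and earlier stored values. An instruction may have any number of terms. A matrix product thus costs one instruction per output entry. The model contains the scan and every chunkwise algorithm assembled from matrix products, Hadamard products and sums.

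Let $N=b^2$. Consider $T$ tokens arranged in $J=T/(2b)$ separate sequences of length $2b$. In each sequence, let $\Delta$ equal one at token $b+1$ and zero elsewhere. Let $C$ vanish on the first half and $B$ on the second. With $\Phi_{n,v}=e^{-\lambda_{n,v}}$, the Mamba outputs on the second halves are
$$
Y_{j,t,v}=\sum_{s\in[b]}\sum_{n\in[N]}C_{j,t,n}\Phi_{n,v}B_{j,s,n}X_{j,s,v}.\tag{5.1}
$$
For large polynomial $J$ and $d$, Proposition 4.1 computes them in $O(TdN^\varepsilon)$ operations.

**Proposition 5.1.** Every subtraction-free program for the polynomials (5.1) has at least $Td\sqrt N/2$ instructions.

*Proof.* Identify the modes with pairs $(s',t')\in[b]^2$. Substitute
$$
C_{j,t,(s',t')}=\mathbf 1[t=t'],\qquad B_{j,s,(s',t')}=\mathbf 1[s=s']\,E_{j,s,t'},
$$
where the entries of $E$ are new variables. The program remains subtraction-free and computes
$$
Y_{j,t,v}=\sum_sE_{j,s,t}\,\Phi_{(s,t),v}\,X_{j,s,v}.\tag{5.2}
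$$

Fix a monomial $u$ of $Y_{j,t,v}$. Consider the earliest stored value that contains $u$ and contains only monomials of $Y_{j,t,v}$. Some term of its instruction produces $u$. This term is a positive multiple of $ff'$, where each factor is an earlier value, an input, or $1$.

Suppose $f$ contains $u$ and $f'$ has a nonzero constant term. Since nothing cancels, $f$ contains only monomials of $Y_{j,t,v}$. This contradicts the choice of the earliest value. Hence, after possibly exchanging the factors, $f'$ contains a variable $w$ of $u$, and $f$ contains $u/w$.

Every monomial of $f$, multiplied by $w$, occurs in $Y_{j,t,v}$. But $w$ occurs in only one monomial of $Y_{j,t,v}$. So $f$ is a stored multiple of $u/w$.

Any two variables of $u$ determine $(j,s,t,v)$. Distinct quadruples therefore give distinct stored values. There are $Jb^2d=Td\sqrt N/2$ quadruples. $\square$

Faster matrix multiplication inside such a program therefore cannot give the exponent of Theorem 4.2. Our dual form escapes the bound by mixing unrelated blocks and cancelling their interference.

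**Scope of the Results.** Some assumption on the width is necessary, because $B$ alone has $TN$ entries. However, our unoptimized exponent $k$ is far beyond current model sizes, and we claim no speedup on present hardware. The algorithm needs all tokens in advance, so it applies to training and prefill rather than decoding. We do not cover oscillatory rates combined with channel-dependent step sizes. We also do not cover gates that couple two token-dependent vectors, such as that of Longhorn (Liu et al., 2024).

## 6 Conclusion

Scalar SSD gives up untied dynamics in exchange for matrix multiplication. We show that long and wide layers need not make this exchange. A Mamba layer and its gradients cost $N^\varepsilon\mathrm{poly}(P)$ per token and channel (Theorem 4.2), and product SSMs cost $O(N^\varepsilon)$ exactly (Theorem 4.3). Both results come from a dual form that shares rank-one terms across distant blocks (Theorem 4.1). Algorithms without cancellation cannot pass $\sqrt N$ (Proposition 5.1). It remains open how short and narrow a layer can be while still passing that barrier.

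## Appendix

## A Proofs of Main Text

### A.1 Schedules of Polynomial Size

*Proof of Lemma 4.2.* Let $\mathrm{vol}(r)$ be the fraction of strings in $\mathbb F_2^\ell$ with Hamming weight at most $r$.

**Step 1: Choose nearly disjoint coordinate sets.** Put $q=12p^2$. The fraction of words in $[q]^\ell$ that agree with a given word in at least $h$ places is at most
$$
\binom{\ell}{h}q^{-h}\le(2ep^2/q)^h\le2^{-h}\le1/N.
$$
We can therefore greedily choose words $c_1,\dots,c_N$ with fewer than $h$ agreements between any two. The sets $I_n=\{(a,c_{n,a}):a\in[\ell]\}$ have size $\ell$ and pairwise intersections smaller than $h$.

Let $\mathcal J=\mathbb F_2^{[\ell]\times[q]}$, which has size $2^{24p^4h}$. Write $\pi_n(j)\in\mathbb F_2^\ell$ for the restriction of $j$ to $I_n$. Write $\sigma_n(w)\in\mathcal J$ for the string that equals $w$ on $I_n$ and zero elsewhere.

**Step 2: Build a schedule for each radius $r$.** A uniformly random Hamming ball of radius $r$ covers, in expectation, a $\mathrm{vol}(r)$ fraction of any given set. Since $2^\ell e^{-\ell}<1$, a greedy choice covers $\mathbb F_2^\ell$ with at most
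$$
\lceil\ell/\mathrm{vol}(r)\rceil\le(\ell+1)/\mathrm{vol}(r)
$$
balls. Call their centers $w_a$.

Let $K_n$ consist of the $j$ for which $\pi_n(j)$ has weight at most $r+h$. For $j\notin K_n$, choose the first $a$ such that $\pi_n(j)+w_a$ has weight at most $r$. Give $(j,n)$ the label
$$
\big(a,\ j+\sigma_n(w_a)\big).
$$

Suppose distinct pairs $(j,n)$ and $(j',n')$ both have the label $(a,z)$. Then $n\ne n'$, because $a,z,n$ determine $j$. The string $\pi_n(z)$ has weight at most $r$. Also, $j'=z+\sigma_{n'}(w_a)$ differs from $z$ in fewer than $h$ coordinates of $I_n$. Hence $j'\in K_n$.

We obtain a schedule with
$$
\rho=(\ell+1)/\mathrm{vol}(r),\qquad\mu=\mathrm{vol}(r+h).
$$
All greedy choices take $\mathrm{poly}(|\mathcal J|)$ time.

**Step 3: Choose the radii.** Put $u_i=(p^2-i)h$, so that $u_0=\ell/2$. Use radius $u_i$ for schedule $i\in[p+1]$. Then $\mu_i=\mathrm{vol}(u_{i-1})$. Hoeffding's inequality gives
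$$
\mu_{p+1}=\mathrm{vol}(\ell/2-ph)\le e^{-2p^2h^2/\ell}=e^{-h}\le1/N.
$$

Now let $u_{p+1}\le r\le r'\le\ell/2$ with $r'-r\le2h$. Since $p\ge4$,
$$
\frac{\ell-r}{r}\le\frac{p^2+p+1}{p^2-p-1}\le1+\frac4p.
$$
The binomial coefficients increase up to $\ell/2$, and from index $r$ onward their successive ratios are at most $(\ell-r)/r$. Therefore
$$
\frac{\mathrm{vol}(r')}{\mathrm{vol}(r)}\le(\ell+1)\frac{\binom{\ell}{r'}}{\binom{\ell}{r}}\le(\ell+1)e^{8h/p}\le(\ell+1)(2N)^{12/p}.
$$
For $i\ge2$, apply this with $(r,r')=(u_i,u_{i-2})$. For $i=1$, use $(u_1,u_0)$ and $\mu_0=1/2\le\mathrm{vol}(u_0)$. This proves the bound on $\rho_i\mu_{i-1}$. $\square$

### A.2 Wide Matrix Products

*Proof of Lemma 4.3.* Apply Theorem 4.1 with $\varepsilon=\eta/4$, $m=b$ and $N=b^2$. In every block, let the $M^{j,n}$ be the $b^2$ matrix units. Then $U,S,V$ are fixed integer matrices.

The factorization is a bilinear algorithm for a $b\times b$ by $b\times J_0$ product, with $R=O(J_0b^{1+\eta/2})$ multiplications. Here $b\le J_0\le b^\kappa$ for some $\kappa=O(\eta^{-5})$. Fix $b$, depending only on $\eta$, so that $R\le J_0b^{1+\eta}$ and $b^\eta\ge2$.

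A bilinear algorithm remains valid when its variables are matrix blocks. Applied recursively to a $b^i\times b^i$ by $b^i\times J_0^i$ product, it has cost
$$
L_i\le RL_{i-1}+O\big((J_0b)^i\big).
$$
Hence $L_i=O(J_0^ib^{i(1+\eta)})$.

Pad $a$ to $b^i\le ab$. Cut the $d$ columns into groups of $J_0^i=O(a^\kappa)$. The total cost is
$$
\lceil d/J_0^i\rceil L_i=O\big((d+a^\kappa)a^{1+\eta}\big).\qquad\square
$$

### A.3 Common Rates

*Proof of Lemma 4.4.* Use the rate $0$, which represents $\lambda=0$ exactly. For each $w\in\{2^{-P},2^{1-P},\dots,2^P\}$, also use the rates $w(1+a/D)$ for $0\le a<D$. For $\lambda\in[w,2w)$, take the Lagrange interpolation weights at these $D$ rates, and set the other weights to zero.

Write $\lambda=w(1+x/D)$ with $x\in[0,D)$. The $r$-th nearest integer to $x$ in $\{0,\dots,D-1\}$ is within distance $r$. Thus $\prod_a|x-a|\le D!$, and the same bound holds with one factor omitted.

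The weight of node $a$ therefore has absolute value at most $D\binom{D-1}{a}$. These bounds sum to $D2^{D-1}\le4^D$.

The interpolation remainder formula bounds the error by
$$
\frac{\tau^De^{-w\tau}}{D!}\Big(\frac wD\Big)^DD!\le\frac{D!}{D^D}\le2^{1-D},
$$
where we use $(w\tau)^De^{-w\tau}\le D!$. $\square$

### A.4 Product SSMs

*Proof of Theorem 4.3.* Write $A^{(s,t]}=A^t\cdots A^{s+1}$ and $\beta_{(s,t],v}=\beta_{s+1,v}\cdots\beta_{t,v}$. Cut the tokens into chunks of length $m$, a power of two in $[N^3,2N^3)$. Pad the last chunk if necessary.

The *features* of channel $v$ are the entries of $(W^v)^l$ and $(W^v)^l\Psi^v$ for $0\le l\le m$. There are $N'=2(m+1)N^2\le N^7$ of them. Computing all features costs $d\,\mathrm{poly}(N)=O(Td)$.

In Steps 1, 3 and 4 below, we apply matrices whose entries are linear forms in the features. The coefficients of these forms depend on the tokens but not on the channel. Computing all coefficients costs $T\,\mathrm{poly}(N)=O(Td)$.

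After padding to square blocks, each such application is an instance of Proposition 4.1, with $N'$ in place of $N$. We use exponent $\varepsilon/8$. Each instance has $\Omega(T/m)$ blocks of total size $O(T)$. For large enough $k$, it therefore costs $O(TdN^{7\varepsilon/8})$.

**Step 1: Write each chunk into a state.** For the chunk ending at $o$, compute
$$
Q^{o,v}=\sum_{o-m<s\le o}A^{(s,o]}B^s(W^v)^{o-s}\cdot\big(\beta_{(s,o],v}X_{s,v}\big).
$$
This applies an $N^2\times m$ matrix of the stated kind to the rescaled inputs. All chunks are processed together.

**Step 2: Propagate the boundary states.** Compute directly
$$
H^{o,v}=\beta_{(o-m,o],v}A^{(o-m,o]}H^{o-m,v}(W^v)^m+Q^{o,v}.
$$
This costs $O(N^3)$ per chunk and channel, hence $O(Td)$ in total.

**Step 3: Read the boundary states.** For $o<t\le o+m$, earlier chunks contribute
$$
\beta_{(o,t],v}\big\langle C^t,A^{(o,t]}H^{o,v}(W^v)^{t-o}\Psi^v\big\rangle
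$$
to $Y_{t,v}$. This applies an $m\times N^2$ matrix of the stated kind to $H^{o,v}$ and then rescales the result.

**Step 4: Add the interactions within chunks.** The coefficient of $X_{s,v}$ in $Y_{t,v}$ is
$$
\beta_{(s,t],v}\big\langle C^t,A^{(s,t]}B^s(W^v)^{t-s}\Psi^v\big\rangle.
$$
The pairs $s=t$ form blocks of size one. Split the other pairs into $\log_2m$ dyadic levels, as in the proof of Theorem 4.2. If the left half of an interval ends at $o$, then $\beta_{(s,t],v}=\beta_{(s,o],v}\beta_{(o,t],v}$. These factors rescale the inputs and outputs, and prefix and suffix products compute them in $O(Td)$ operations per level. The remaining matrix is of the stated kind.

The total size is $O(TdN^{7\varepsilon/8}\log N)=O(TdN^\varepsilon)$. Proposition 3.1 gives the gradients. $\square$
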